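# THE BEST AND WORST KNOTS FOR B-SPLINE POTENTIAL FUNCTIONS, WITH APPLICATION TO THE DIFFERENCE BODY OF A SIMPLEX

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for every degree $r\ge1$, the knots of a univariate B-spline kernel which minimize and maximize the kernel-dependent factor in the asymptotic integrated mean square error of a product-kernel density estimator. Up to an affine change of variable, the best B-spline is the beta density whose integer parameters are as nearly equal as possible, except in degrees 1, 3 and 5, where it is symmetric and has one interior knot. In every odd degree from 7 on it is asymmetric. The best symmetric B-spline is also found in every degree. As an application, the smallest and largest central hyperplane sections of the difference body of a regular simplex are obtained in every dimension $m\ge2$.

\*\*\*

Bennett, de Figueiredo and Thompson [2] proposed products of B-splines as potential functions for estimating likelihood functions. They defined these splines for general knots, isolated the factor of the error which the kernel should minimize, and evaluated it for equally spaced knots. We find exactly how much can be gained by moving the knots.

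First we recall their criterion and the required properties of B-splines. Second, we state the sharp bounds and compare them with earlier work. Next we give numerical values, and finally we deduce a geometric consequence. The bounds are proved in the Appendix.

## 1. Potential Functions and the Kernel-Dependent Rate of Convergence

Let $y_1,\dots,y_N$ be independent samples from a density $f_X$ on $R^n$. Let $K_0$ be a univariate probability density with mean zero and standard deviation $\sigma_0$, and consider

$$\hat f_X(x)=\frac1{Nh^n}\sum_{k=1}^N\prod_{i=1}^nK_0\Big(\frac{x_i-y_{ki}}h\Big).\tag{1}$$

Under the usual regularity conditions, and with the best mesh parameter $h$, the leading term of the integrated mean square (IMS) error is

$$C(n,f_X)\,N^{-4/(n+4)}\Lambda_2(K_0),\qquad \Lambda_2(K_0)=\lambda^{4n/(n+4)},\qquad \lambda=\sigma_0\|K_0\|_2^2.\tag{2}$$

This is Theorem 3 of [2]. It is stated there for even kernels, although the leading term is the same for centered ones. We treat both classes.

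According to (2), the sample size needed for a given leading error is proportional to $\lambda^n$. The classical bound of Hodges and Lehmann [8] and Epanechnikov [7] is

$$\lambda\ge\frac3{5\sqrt5}=.2683\ldots,\tag{3}$$

with equality for $\frac34(1-t^2)_+$. It holds for all densities and takes no account of the degree of a spline.

## 2. B-Splines with Arbitrary Knots

Let $\xi=(\xi_0,\dots,\xi_m)$ be real numbers, not all equal. Write $[\xi]F$ for the divided difference of $F$ at these points. The B-spline of degree $r=m-1$ with knots $\xi$ is

$$M_\xi(t)=m\,[\xi](\cdot-t)_+^{m-1}.\tag{4}$$

We use the following standard facts [4, 6].

**(I)** $M_\xi$ is the density of $\sum\xi_iU_i$, where $U$ is uniform on $\Delta=\{u\in R^{m+1}:u_i\ge0,\ \sum u_i=1\}$. Moreover, $\int M_\xi F^{(m)}=m!\,[\xi]F$ for $F\in C^m$.

**(II)** $0\le M_\xi\le m/(\max\xi_i-\min\xi_i)$. At a knot of multiplicity $\mu$, the derivatives of order less than $m-\mu$ are continuous, and that of order $m-\mu$ has a nonzero jump.

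**(III)** Let $\zeta$ consist of $m+2$ knots, including $y\ne z$, and suppose that deleting either one leaves a nonconstant sequence. Then
$$M_\zeta'=(m+1)\,\frac{M_{\zeta\setminus y}-M_{\zeta\setminus z}}{y-z}.$$

Let $\bar\xi$ be the average of the knots. By (I), the value of $\lambda$ for the centered B-spline is

$$\lambda(\xi)=\frac{J(\xi)\sqrt{S(\xi)}}{\sqrt{(m+1)(m+2)}},\qquad J(\xi)=\|M_\xi\|_2^2,\qquad S(\xi)=\sum_i(\xi_i-\bar\xi)^2.\tag{5}$$

We call two sequences *equivalent* if they differ by a permutation and an invertible affine map of the line. They then have the same $\lambda$.

Write $y^{[j]}$ for a knot repeated $j$ times. The knots $(0^{[a]},1^{[b]})$ give the beta density with parameters $a,b$. With $\mathrm B$ denoting the beta function, its value of $\lambda$ is

$$\lambda_{a,b}=\frac{\sqrt{ab}}{(a+b)\sqrt{a+b+1}}\;\frac{\mathrm B(2a-1,2b-1)}{\mathrm B(a,b)^2}.\tag{6}$$

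We also need the sequences $\tau_k=((-1)^{[k]},0,1^{[k]})$. For $k=1,2,3$, their B-splines are

$$(1-|t|)_+,\qquad(1-|t|)_+^2(1+2|t|),\qquad\tfrac38(1-|t|)_+^3(3+9|t|+8t^2).\tag{7}$$

## 3. Optimality of the Knots

**Theorem 1.** *Let $m\ge2$, and let $\xi$ range over all nonconstant sequences of $m+1$ knots.*

*(a) If $m\notin\{2,4,6\}$, then*
$$\lambda(\xi)\ge\lambda_{a,b},\qquad a=\Big\lfloor\frac{m+1}2\Big\rfloor,\quad b=\Big\lceil\frac{m+1}2\Big\rceil,\tag{8}$$
*with equality exactly when $\xi$ is equivalent to $(0^{[a]},1^{[b]})$.*

*(b) If $m=2,4,6$, then, respectively,*
$$\lambda(\xi)\ge\frac{\sqrt6}9,\qquad\lambda(\xi)\ge\frac{26}{35}\sqrt{\frac2{15}},\qquad\lambda(\xi)\ge\frac{513}{616}\sqrt{\frac3{28}},\tag{9}$$
*with equality exactly when $\xi$ is equivalent to $\tau_{m/2}$.*

The exceptional degrees $r=1,3,5$ happen to be the three tabulated in [2]. In all higher odd degrees, requiring an even kernel has a cost, which the next result determines. Define

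$$P_k(z)=\sum_{i=0}^{k-1}t_iz^i,\qquad t_0=1,\qquad t_{i+1}=\frac{(2i+1)(k-1-i)}{2(k+1+i)(2k-2-i)}\,t_i\quad(0\le i\le k-2).\tag{10}$$

**Theorem 2.** *Let $m\ge2$. Among even B-splines of degree $m-1$, the minimizer of $\lambda$ is unique up to scale. If $m=2k-1$, it is proportional to $(1-t^2)_+^{k-1}$. If $m=2k$, its knots are $\tau_k$, and*
$$\lambda(\tau_k)=\lambda_{k,k+1}\sqrt{\frac{2k+1}{2k+2}}\;P_k(1).\tag{11}$$

**Theorem 3.** *For $m\ge2$ and every nonconstant sequence of $m+1$ knots,*
$$\lambda(\xi)\le\lambda_{1,m}=\frac{m^{5/2}}{(2m-1)(m+1)\sqrt{m+2}},\tag{12}$$
*with equality exactly when $\xi$ is equivalent to $(0,1^{[m]})$.*

If the knots must be distinct, as in [2], all these bounds remain best possible, because $\lambda$ is continuous in the knots.

Theorem 1 coincides with (3) for $m=3$ and is strictly stronger for every other $m$. By Stirling's formula, the bound (8) is $(2\sqrt\pi)^{-1}\big(1-\frac3{8m}+O(m^{-2})\big)$, where $(2\sqrt\pi)^{-1}$ is the Gaussian value. The kernels $(1-t^2)_+^{k-1}$ themselves are well known. Müller [10] obtained them by minimizing the norm of a derivative on a fixed support, which is a different problem.

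The work closest in method is that of Ambrus and Gárgyán [1] on minimal central sections of the simplex. In our notation they minimize $\sigma_0M_\xi(\bar\xi)$, and their minimizer is the maximizer in Theorem 3. They reduce to three distinct coordinates by counting intersections of a density with a parabola, and then use a second-order differential equation. Our proof has the same outline. Since our functional is quadratic in the spline, it needs its own critical-point equation and differential equation, and three-valued minimizers do occur. The test of splitting a repeated coordinate is used in a related setting by Brazitikos and Pandis [3].

## 4. Numerical Values

Table I lists $\lambda$ to four decimals. The proofs do not use these values.

TABLE I

| $r$ | Equally spaced | Best even | Best | Worst |
|---|---|---|---|---|
| 1 | .2722 | .2722 | .2722 | .3143 |
| 3 | .2768 | .2713 | .2713 | .3733 |
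| 5 | .2785 | .2726 | .2726 | .4049 |
| 7 | .2794 | .2738 | .2735 | .4240 |

The experiments in [2] used the equally spaced cubic. Replacing it by the second kernel in (7) multiplies the required sample size by about $(.9801)^n$. If all twelve channels of the spectrometer described there were used, the saving would be about 21 percent, and no cubic B-spline saves more. This comparison concerns the leading IMS error (2), rather than finite-sample classification rates.

## 5. Application to the Difference Body of a Simplex

The difference body $\Pi=\Delta-\Delta$ lies in the $m$-dimensional space $\sum z_i=0$. It is the root polytope of type $A_m$: a regular hexagon for $m=2$ and a cuboctahedron for $m=3$.

**Theorem 4.** *For $m\ge2$ and $\xi\ne0$ with $\sum\xi_i=0$,*
$$\operatorname{vol}_{m-1}(\Pi\cap\xi^\perp)=\binom{2m-1}m\frac{(m+1)\sqrt{m+2}}{m!}\,\lambda(\xi).\tag{13}$$
*Hence the normals of the smallest and largest central hyperplane sections of $\Pi$ are exactly the centered extremal sequences of Theorems 1 and 3, respectively.*

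*Proof.* Take $S(\xi)=1$. If $\sum z_i=0$, the set $\Delta\cap(\Delta+z)$ is given by $u_i\ge(z_i)_+$ and $\sum u_i=1$. Thus the norm with unit ball $\Pi$ is $\|z\|=\sum(z_i)_+$, and the intersection has volume $(1-\|z\|)_+^m\operatorname{vol}\Delta$, as in Rogers and Shephard [11].

By (I), $J(\xi)$ is the density at zero of $\xi\cdot(U-U')$, where $U'$ is an independent copy of $U$. Integrating over $\xi^\perp$ by level sets of the norm gives

$$J(\xi)=\frac{\operatorname{vol}_{m-1}(\Pi\cap\xi^\perp)}{\operatorname{vol}\Delta}\int_0^1m(1-t)^{m-1}t^{m-1}\,dt.$$

The integral equals $\binom{2m-1}m^{-1}$, and $\operatorname{vol}\Delta=\sqrt{m+1}/m!$. Now apply (5). ∎

Up to scale, these are the sections of the cross-polytope orthogonal to both $\xi$ and $(1,\dots,1)$. Brazitikos and Pandis [3] minimized the sections orthogonal to $\xi$ alone, subject to $\sum\xi_i=0$, and also found a dependence on parity.

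## Appendix

### Proof of Theorems 1, 2 and 3

As $\eta\to\xi$, formula (4) shows that $M_\eta\to M_\xi$ off the knots. By (II), the convergence also holds in $L^2$. Hence $\lambda$ is continuous. We may normalize to $\bar\xi=0$ and $S=1$, so all the extrema in question are attained.

The proof first reduces the problem to a single movable knot, and then treats that knot by a maximum principle.

### A.1. Reduction to Three Distinct Knots

**Lemma 1.** *Let $m\ge3$, let $M=M_\xi$ be continuous, and let $q$ be a quadratic with $q''>0$. If $M+q$ vanishes identically on no interval, then it has at most four distinct zeros.*

*Proof.* First let $f$ be the convolution of a Gaussian density with a B-spline having $m+1$ distinct knots. Then $f^{(m)}$ is a Gaussian times a nontrivial sum of $m+1$ real exponentials, so it has at most $m$ zeros. All derivatives of $f$ vanish at $\pm\infty$. By Rolle's theorem, each differentiation adds at least one zero. Hence $f'''$ has at most three zeros.

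Suppose that $f''=-q''$ at three points. Then $f'''$ has two zeros between them. Since $f$ is positive and tends to zero, it is concave on no half-line. Thus $f''$ also has a positive local maximum on each side of the three points, which gives four zeros of $f'''$. This is impossible. Therefore $f''+q''$ has at most two zeros, and $f'+q'$ has at most three.

Now suppose that $M+q$ has five zeros. In each of the four gaps, choose a point where it is nonzero. Functions $f$ as above approximate $M$ arbitrarily well at these nine points. For a close enough approximation, $f+q$ has an interior extremum in each gap, a contradiction. ∎

To *split* a repeated knot $y$ means to replace two copies of it by $y-\varepsilon$ and $y+\varepsilon$, for small $\varepsilon>0$.

**Lemma 2.** *Let $m\ge3$, and let $\xi$ take at least three distinct values. Then $\lambda$ is $C^1$ near $\xi$. If $\xi$ is a critical point, it takes exactly three values. In that case, splitting the middle knot, if it is repeated, strictly decreases $\lambda$, and splitting a repeated outer knot strictly increases $\lambda$.*

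*Proof.* By (III) and continuity in the knots, $\eta\mapsto M_\eta$ is $C^1$ into $L^2$ near $\xi$, with partial derivatives $-M'_{(\eta,\eta_i)}/(m+1)$. This proves the first assertion.

All multiplicities are at most $m-1$, so $M=M_\xi$ is continuous. Choose $G\in C^m$ with $G^{(m)}=M$. Divided differences of $G$ are defined and continuous wherever no node occurs more than $m+1$ times. By (I),

$$J(\eta)-J(\xi)=2\,m!\,\big([\eta]G-[\xi]G\big)+\|M_\eta-M\|_2^2.\tag{A-1}$$

Put

$$F(y)=[\xi,y]G+\gamma(y-\bar\xi),\qquad\gamma=\frac{J(\xi)}{2\,m!\,S(\xi)}>0.$$

Then $F\in C^1$ and $F'(y)=[\xi,y,y]G+\gamma$. By (A-1), the $i$-th partial derivative of $J\sqrt S$ at $\xi$ is $2\,m!\sqrt S\,F(\xi_i)$. Assume from now on that $\xi$ is critical, so that $F$ vanishes at every knot.

Let $\omega(y)=\prod(y-\xi_i)$ and $R=\omega F$. The function $\omega(y)[\xi,y]G$ is $G$ minus its interpolating polynomial of degree at most $m$. Consequently

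$$R\in C^m,\qquad R^{(m)}=M+q,\tag{A-2}$$

where $q$ is a quadratic with $q''>0$. At a knot of multiplicity $\mu$, the function $R$ has a zero of order at least $\mu+1$. The order is at least $\mu+2$ if $F'$ also vanishes there.

We check that $M+q$ vanishes on no interval. Otherwise $M=-q$ between two consecutive distinct knots $y,z$.

*Case $m\ge4$.* For $t$ between these knots, let $\xi^+$ consist of the knots exceeding $t$, and put $\omega_-(u)=\prod_{\xi_i<t}(u-\xi_i)$. By (4),
$$M^{(m-1)}(t)=\pm m!\,[\xi^+](1/\omega_-).$$
This is nonzero, since no derivative of $1/\omega_-$ vanishes on $(t,\infty)$. So $M$ has degree $m-1\ge3$ on the interval, a contradiction.

*Case $m=3$.* After a reflection, we may assume that $y<z$ and that there is a next distinct knot $z'>z$. If $z$ is double, then $M$ is a positive multiple of $(t-y)^2$ on $[y,z]$ and cannot equal $-q$. So $z$ is simple, and $R$ is $C^4$ near $z$. On $[y,z]$, the polynomial $R$ has degree at most 2 and two double zeros, so it vanishes. On $[z,z']$ it has degree at most 5, a zero of order 5 at $z$, and a double zero at $z'$, so it vanishes there too. Then $M=-q$ on both sides of $z$, contrary to (II).

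Lemma 1 therefore applies. Suppose that $F$ had a fourth zero, or that $F'$ vanished at a knot. Then $R$ would have at least $m+5$ zeros, counted with multiplicities not exceeding $m+1$. Rolle's theorem would give five distinct zeros of $R^{(m)}$, which is impossible.

Thus there are exactly three distinct knots, they are the only zeros of $F$, and they are simple zeros. Since $[\xi,y]G\to0$ as $|y|\to\infty$, we have $F(y)\to\pm\infty$ as $y\to\pm\infty$. The signs of $F'$ at the three knots are therefore $+,-,+$.

Finally, let $\eta$ arise by splitting $y$. Then
$$[\eta]G-[\xi]G=\varepsilon^2[\xi,y-\varepsilon,y+\varepsilon]G,\qquad S(\eta)=S(\xi)+2\varepsilon^2.$$
Also $\|M_\eta-M\|_2=o(\varepsilon)$, because the two first-order changes cancel. By (A-1), $J\sqrt S$ changes by $2\,m!\sqrt S\,F'(y)\varepsilon^2+o(\varepsilon^2)$, which has the asserted sign. ∎

### A.2. An Integral Formula and the Case of Two Distinct Knots

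**Lemma 3.** *There is a constant $c_m>0$ such that*
$$J(\xi)=c_m\int_{R^2}\prod_{i=0}^m\frac1{1+(s+t\xi_i)^2}\,ds\,dt.\tag{A-3}$$

In view of (13), this is a case of the Fourier formula for sections of the cross-polytope; see Meyer and Pajor [9]. We give a direct proof.

*Proof.* For $\operatorname{Im}z>0$, we have $(z-y)^{-1}=-i\int_0^\infty e^{iw(z-y)}dw$. Taking the divided difference in $y$ and using (I) gives
$$\frac1{\omega(z)}=\frac{(-i)^{m+1}}{m!}\int_0^\infty e^{iwz}w^m\widehat M_\xi(w)\,dw.$$
By Plancherel's theorem, for $v>0$,
$$\int_R\frac{du}{|\omega(u+iv)|^2}=\frac{2\pi}{(m!)^2}\int_0^\infty e^{-2vw}w^{2m}|\widehat M_\xi(w)|^2\,dw.$$
Multiply by $v^{2m-1}$ and integrate over $v>0$. The right side becomes a constant times $J(\xi)$. Under $s=-u/v$, $t=1/v$, the left side becomes half the integral in (A-3). ∎

Put $\rho_j=\int_R(1+u^2)^{-j}du$ and $e_j=\sqrt j\,\rho_j$. For $a+b=m+1$, formulas (5) and (A-3) show that $\lambda_{a,b}$ equals $e_ae_b$ times a constant depending only on $m$. Since $\rho_{j+1}/\rho_j=1-1/(2j)$,

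$$\Big(\frac{e_{j+1}}{e_j}\Big)^2=1-\frac3{4j^2}+\frac1{4j^3}.$$

This is strictly increasing for $j\ge1$. Hence

$$\lambda_{a,b}>\lambda_{a-1,b+1}\qquad(a\ge b+2).\tag{A-4}$$

### A.3. A Differential Equation for One Movable Knot

We now consider the knots $(0^{[a]},x,1^{[b]})$, where $a,b\ge1$, $a+b=m$ and $0\le x\le1$. Set

$$\alpha=1-x,\qquad\beta=x,\qquad p=\alpha\beta,\qquad d=a-b,\qquad\delta=b\alpha-a\beta,$$
$$\kappa=d-\delta+2(\alpha-\beta),\qquad Q=(m+1)S=ab+a\beta^2+b\alpha^2.$$

For $w\ge0$, let $\psi_j(w)=\rho_j^{-1}\int_R e^{iwu}(1+u^2)^{-j}du$. This function is $e^{-w}$ times a polynomial of degree $j-1$. Fourier transformation of the first-order differential equation for $(1+u^2)^{-j}$ gives

$$w\psi_j''=w\psi_j+2(j-1)\psi_j',\qquad\psi_j(0)=1.\tag{A-5}$$

In (A-3), use $s$ and $s+t$ as variables, and apply $(1+y^2)^{-1}=\int_0^\infty e^{-w}\cos(wy)\,dw$ to the factor containing $x$. We obtain

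$$J=c_m\rho_a\rho_b\,g(x),\qquad g(x)=\int_0^\infty e^{-w}\psi_a(\alpha w)\psi_b(\beta w)\,dw.\tag{A-6}$$

In particular, $g$ is a polynomial of degree at most $m-2$, positive on $[0,1]$.

**Lemma 4.** *On $[0,1]$,*
$$Lg:=-p^2g''-p\kappa g'+(Q+ab-m+2p)g=\tfrac12(2a-1)(2b-1).\tag{A-7}$$

*Proof.* By continuity we may take $0<x<1$. Write
$$\phi=\psi_a(\alpha w),\quad\phi_1=\psi_a'(\alpha w),\quad\chi=\psi_b(\beta w),\quad\chi_1=\psi_b'(\beta w),$$
and $\langle u\rangle=\int_0^\infty e^{-w}u\,dw$. Define
$$A=\langle w\phi\chi\rangle,\quad B=\langle w\phi_1\chi\rangle,\quad C=\langle w\phi\chi_1\rangle,\quad E=\langle w\phi_1\chi_1\rangle.$$
Apply the identity $\langle du/dw\rangle=\langle u\rangle-u(0)$ in turn to
$$\phi\chi,\quad w\phi\chi,\quad w\phi_1\chi,\quad w\phi\chi_1,\quad w^2(\phi+\phi_1)(\chi+\chi_1),\quad w^2(\phi\chi+\alpha\phi_1\chi+\beta\phi\chi_1).$$
Using (A-5) and $\alpha+\beta=1$, we get

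$$\begin{aligned}
g-1&=\alpha\langle\phi_1\chi\rangle+\beta\langle\phi\chi_1\rangle,&&\text{(i)}\\
A&=g+\alpha B+\beta C,&&\text{(ii)}\\
B&=(2a-1)\langle\phi_1\chi\rangle+\alpha A+\beta E,&&\text{(iii)}\\
C&=(2b-1)\langle\phi\chi_1\rangle+\beta A+\alpha E,&&\text{(iv)}\\
-(m-1)E&=A+aB+bC,&&\text{(v)}\\
p\langle w^2(\phi\chi-\phi_1\chi_1)\rangle&=A+a\alpha B+b\beta C.&&\text{(vi)}
\end{aligned}$$

Since $g'=C-B$, identities (ii) and (v) give
$$B=A-g-\beta g',\qquad C=A-g+\alpha g',\qquad-(m-1)E=(m+1)A-mg+\delta g'.$$
Differentiating (A-6) twice and using (A-5) and (vi), we find

$$\begin{aligned}\tfrac12pg''&=A+a\alpha B+b\beta C+(a-1)\beta B+(b-1)\alpha C\\&=mA-(m-1)g+(\delta-\alpha+\beta)g'.\end{aligned}\tag{A-8}$$

On the other hand, (i), (iii) and (iv) yield

$$\begin{aligned}(2a-1)(2b-1)(g-1)&=(2b-1)\alpha(B-\alpha A)+(2a-1)\beta(C-\beta A)-2(m-1)pE\\&=4mpA+2p(d+\delta)g'-(2b\alpha+2a\beta-1+2mp)g.\end{aligned}$$

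Eliminate $A$ by (A-8), and use $b\alpha+a\beta-mp=Q-ab$. The last expression becomes
$$2p^2g''+2p\kappa g'-(2Q-2ab-1+4p)g.$$
Rearranging gives (A-7). ∎

### A.4. A Maximum Principle

**Lemma 5.** *Unless $a=b\le3$, the minimum of $\lambda(0^{[a]},x,1^{[b]})$ over $0\le x\le1$ is not attained at an interior point.*

*Proof.* By reflection, assume $d\ge0$. The quantity to be minimized is a constant multiple of $\ell=g\sqrt Q$. Put $H=L(Q^{-1/2})$. We claim that

$$H(x)<\max\{H(0),H(1)\}\qquad(0<x<1).\tag{A-9}$$

To see that this suffices, let $c>0$ be the right side of (A-7). At both endpoints $p=0$, so $\ell H=c$ there. At an interior minimizer $x_0$, we have $\ell'=0$ and $\ell''\ge0$. Hence, at $x_0$,
$$c=\ell H-p^2Q^{-1/2}\ell''\le\ell H.$$
It follows that $H(x_0)\ge c/\ell(x_0)\ge\max\{H(0),H(1)\}$, contrary to (A-9).

We now prove the claim. Since $Q'=-2\delta$ and $\delta'=-m$,

$$Q^{5/2}H=Q^2(Q+ab-m+2p)-Q(p\kappa\delta-mp^2)-3p^2\delta^2.\tag{A-10}$$

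Use $\delta=b-mx\in[-a,b]$ as the variable, and put $D=ab(m+1)$ and $T=\delta^2+D$. Then
$$mQ=T,\qquad m^2p=(a+\delta)(b-\delta),\qquad m\kappa=(m+2)d-(m-4)\delta,\qquad d^2=m^2-4ab.$$
Substitution in (A-10) gives

$$\frac{m^{3/2}}{ab}\,T^{5/2}H=3(m^2+1)T^2+\big(3(m+2)d\delta-\theta_1\big)T+3D\big(\theta_2-2(m+2)d\delta\big),$$

where
$$\theta_1=ab(m+2)^2(m+3)+(m-3)(m+1)d^2,\qquad\theta_2=ab(m+2)^2-(m+1)d^2.$$
Differentiating and factoring, we obtain

$$\begin{aligned}\frac{m^{3/2}}{3ab}\,T^{7/2}\,\frac{\partial H}{\partial\delta}&=(m+2)d\,(-2\delta^4+7D\delta^2-D^2)-\delta\big((m^2+1)T^2-\theta_1T+5D\theta_2\big)\\&=(a+\delta)(b-\delta)\,W(\delta),\end{aligned}\tag{A-11}$$

with

$$W(\delta)=\delta\big[(m^2+1)\delta^2+(m^2-5m-9)D\big]-(m+1)d\big[(m-3)\delta^2+(m+2)D\big].\tag{A-12}$$

*Case $m\ge7$.* Here $m^2-5m-9>0$, so both brackets in (A-12) are positive. The ratio of the first to the second increases with $\delta^2$, because
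$$(m^2+1)(m+2)>(m^2-5m-9)(m-3).$$
Hence $W$ divided by the second bracket is strictly increasing in $\delta$. Thus $H$, as a function of $\delta$, is either strictly monotone or first strictly decreasing and then strictly increasing. This proves (A-9).

*Case $3\le m\le6$, $d\ge1$.* We show that $W<0$ on $(-a,b)$, so that $H$ is strictly monotone.

For $m=3$, we have $(a,b)=(2,1)$ and $W=10(\delta+2)^2(\delta-4)$, which is negative on $(-2,1)$.

For $m=4,5,6$ and $-a\le\delta\le0$,
$$W/D\le(9+5m-m^2)a-(m+1)(m+2)d.$$
The right side is at most $39-60$, $36-42$ and $15-56$, respectively. For $0\le\delta\le b$,
$$W\le(m^2+1)b^3-(m+1)(m+2)D<0,$$
since $D>b^3$. This completes the proof of (A-9). ∎

### A.5. Conclusion of the Proofs

First take $a=b=k$ in Section A.3. Then $g(x)=g(1-x)$, so $g$ is a polynomial in $p$ of degree at most $k-1$. Using $(p')^2=1-4p$, $\kappa=(2-k)p'$ and $Q=k(k+1-2p)$, we find
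$$Lp^i=(k+i)(2k-1-i)p^i-2(2i+1)(k-1-i)p^{i+1}.$$
Comparison of coefficients in (A-7) gives $g(x)=g(0)P_k(4p)$. Therefore

$$\lambda(0^{[k]},x,1^{[k]})=\lambda_{k,k+1}\sqrt{1-\frac z{2k+2}}\;P_k(z),\qquad z=4x(1-x).\tag{A-13}$$

At $z=1$ this is (11).

*Proof of Theorem 1.* By Lemma 2, a minimizer either takes two values or is equivalent to $(0^{[a]},x,1^{[b]})$ with $0<x<1$. For $m=2$ this holds trivially. By (A-4), a two-valued minimizer has multiplicities differing by at most one. If $m\notin\{2,4,6\}$, Lemma 5 excludes the three-valued alternative, and part (a) follows.

If $m=2k$ with $k\le3$, then Lemma 5 and (A-4) show that every minimizer belongs, up to equivalence, to the family (A-13) with $0\le z\le1$. Here
$$P_1=1,\qquad P_2=1+\frac z{12},\qquad P_3=1+\frac z{16}+\frac{z^2}{160}.$$
The derivative of (A-13) in $z$ has the sign of $2(2k+2-z)P_k'-P_k$. For $k=1,2,3$ this equals, respectively,
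$$-1,\qquad-\frac z4,\qquad\frac{z(2-5z)}{160}.$$
For $k=1,2$, the unique minimum is therefore at $z=1$. For $k=3$ it is at an endpoint, and $z=1$ is the better one because
$$\frac78P_3(1)^2=\frac78\Big(\frac{171}{160}\Big)^2=\frac{204687}{204800}<1.$$
Formulas (6) and (11) now give the constants (9). ∎

*Proof of Theorem 2.* The case $m=2$ is immediate, so let $m\ge3$. By (II), $M_\xi$ is even exactly when its knots are symmetric about zero. We thus minimize over the fixed subspace of the orthogonal involution $(\xi_i)\mapsto(-\xi_{m-i})$, which preserves $\lambda$.

If a minimizer takes two values, their multiplicities are equal. Then $m=2k-1$, and the spline is, up to scale, proportional to $(1-t^2)_+^{k-1}$.

Otherwise $\lambda$ is differentiable at the minimizer. Its gradient lies in the fixed subspace by invariance, and is orthogonal to that subspace by minimality. Hence the gradient vanishes. By Lemma 2 there are exactly three values, the middle one being zero. Splitting zero preserves evenness and would decrease $\lambda$, so zero is a simple knot. Then $m=2k$, and the knots are a multiple of $\tau_k$.

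The parity of $m$ decides which alternative occurs. ∎

*Proof of Theorem 3.* By Lemma 2, or trivially if $m=2$, a maximizer with more than two values is equivalent to $(0,x^{[m-1]},1)$ with $0<x<1$. By (II) and normalization, its spline is $m(t/x)^{m-1}$ on $[0,x]$ and $m((1-t)/(1-x))^{m-1}$ on $[x,1]$. Thus $J=m^2/(2m-1)$, independently of $x$. Since $S$ is strictly convex in $x$, no such sequence is a maximizer. Every maximizer therefore takes two values, and (A-4) shows that its multiplicities are $1$ and $m$. ∎

## BIBLIOGRAPHY

[1] Ambrus, G., and Gárgyán, B., Minimal Central Slices of the Regular Simplex, arXiv:2609.12714, 2026.

[2] Bennett, J.O., de Figueiredo, R.J.P., and Thompson, J.R., Classification by Means of B-Spline Potential Functions with Applications to Remote Sensing, Proceedings of the Sixth Southeastern Symposium on System Theory; NASA CR-140297, 1974.

[3] Brazitikos, S., and Pandis, C., Restricted Hyperplane Sections of the Cross-Polytope and the Simplex, arXiv:2606.07163, 2026.

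[4] Curry, H.B., and Schoenberg, I.J., On Pólya Frequency Functions IV. The Fundamental Spline Functions and their Limits, Journal d'Analyse Mathématique, Volume 17, pp. 71–107, 1966.

[5] Davydychev, A.I., and Schröder, Y., Recursion-Free Solution for Two-Loop Vacuum Integrals with "Collinear" Masses, Journal of High Energy Physics, 2022. (Treats integrals of the type (A-6) by integration by parts, the technique used in Lemma 4.)

[6] de Boor, C., A Practical Guide to Splines, revised edition, Springer (New York), 2001.

[7] Epanechnikov, V.A., Non-Parametric Estimation of a Multivariate Probability Density, Theory of Probability and its Applications, Volume 14, pp. 153–158, 1969.

[8] Hodges, J.L., and Lehmann, E.L., The Efficiency of Some Nonparametric Competitors of the t-Test, Annals of Mathematical Statistics, Volume 27, pp. 324–335, 1956.

[9] Meyer, M., and Pajor, A., Sections of the Unit Ball of $\ell_p^n$, Journal of Functional Analysis, Volume 80, pp. 109–123, 1988.

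[10] Müller, H.-G., Smooth Optimum Kernel Estimators of Densities, Regression Curves and Modes, Annals of Statistics, Volume 12, pp. 766–774, 1984.

[11] Rogers, C.A., and Shephard, G.C., The Difference Body of a Convex Body, Archiv der Mathematik, Volume 8, pp. 220–233, 1957.
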